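# SPARSIFYING A GRAPH WITHOUT DETECTION FROM ITS SMOOTH GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether smooth signals can reveal that the graph generating them is dense. The signals are independent Gaussian vectors with covariance $L^++\sigma^2I$, where $L$ is the Laplacian of a connected, positively weighted graph on $p$ vertices. We show that every such graph has a random spectral sparsifier with $O(p^{4/3}n^{2/3})$ edges that $n$ signals cannot detect. Drawing the sparsifier once, and then drawing $n$ signals on it, reproduces the law of the original data to any fixed accuracy in total variation. Hence, when $k\gg p^{4/3}n^{2/3}$, no test of the hypothesis "at most $k$ edges" has nontrivial power against any graph. For $n\le p$ this order is optimal in the worst case. The construction adds edges that the original graph may lack. For spectral sparsifiers that are reweighted subgraphs, we show that the optimal worst-case order for $n\le p$ is instead $p^{3/2}n^{1/2}$.

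## 1. INTRODUCTION

Graph signal processing analyzes data through a graph that records which measurements should be alike [1]. When no graph is given, it is common to look for one on which the observed signals are smooth [2–4].

Most statistical guarantees for this task assume that the graph is sparse [5–7]. Without sparsity, the maximum likelihood estimator is still consistent in a loss averaged over all dimensions [8, 9], but such a loss does not determine how many edges the graph has.

Rabbat [5] conjectured that smoothness without sparsity is not enough to recover a topology. His reason was the existence of spectral sparsifiers. A dense graph and a sparse graph can measure smoothness in almost the same way, so both should explain the same signals. In a literal sense the conjecture is easy, since a sufficiently light edge is invisible. The proposed reason raises a harder question. Can *every* dense graph be replaced by a sparse one without the data showing it?

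This paper answers that question for the Gaussian model of [5]. With $p$ vertices and $n\le p$ signals, order $p^{4/3}n^{2/3}$ edges suffice for every connected graph, and some graphs need that many. The replacement must be chosen at random, and the error is measured in total variation. The result therefore applies to every method, including one that is told the dense graph in advance. Spectral sparsifiers that are reweighted subgraphs of the original graph have a different worst-case threshold, $p^{3/2}n^{1/2}$. None of these bounds involves logarithmic factors, degrees, weight ratios or spectral gaps.

## 2. PROBLEM FORMULATION

Graphs are undirected, have vertex set $V=\{1,\dots,p\}$ and have positive edge weights. Let $\mathbf 1_i$ be the $i$th coordinate vector, and put $b_e=\mathbf 1_i-\mathbf 1_j$ for $e=\{i,j\}$. The Laplacian of $G$ is $L_G=\sum_e w_eb_eb_e^{\mathsf T}$.

We regard Laplacians as operators on $\mathbf 1^\perp$ and write $\Pi$ for the projection onto this space. Negative powers are taken on $\mathbf 1^\perp$ and vanish on $\mathbf 1$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letter $C$ denotes absolute constants that may change from line to line.

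For connected $G$ and noise level $\sigma\ge0$, let $P_G^n$ be the law of
$$x^{(1)},\dots,x^{(n)}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\;L_G^++\sigma^2I).$$
If $H$ is a random connected graph, then $\mathbb E P_H^n$ is the law obtained by drawing $H$ *once* and drawing all $n$ signals on that graph. We write $\mathrm{TV}(P,P')=\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$.

**Problem 1.** *How large must $k$ be so that every connected $G$ admits a random connected $H$, with at most $k$ edges, for which $\mathrm{TV}(P_G^n,\mathbb EP_H^n)$ is small?*

We are mainly interested in $n\ll p$.

## 3. SPECTRAL SPARSIFIERS AND ALTERNATIVES

Following Spielman and Teng [10], call $H$ an *$\epsilon$-approximation* of $G$ if
$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .$$
Batson, Spielman and Srivastava [11] prove that, for every $\eta>1$, every graph has a reweighted subgraph with at most $\lceil\eta(p-1)\rceil$ edges that is a $(2/\sqrt\eta)$-approximation. It can be found in polynomial time. Echave-Sustaeta Rodríguez *et al.* [12, 13] apply this theorem to fitted Gaussian models and bound the resulting change in likelihood.

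Spectral closeness does not solve Problem 1. With $k$ edges one has $\epsilon\asymp\sqrt{p/k}$, and Pinsker's inequality gives a total variation bound of order $p\sqrt{n/k}$, which is never small. The loss is real. Let $G$ be the complete graph with weights $1/p$, and let $H$ be a $\frac12$-approximation with $k\ll p^2$ edges. The squared weights of $H$ sum to at least order $p^2/k$, so the Kullback–Leibler divergence for even one noiseless signal is large. We must therefore average over $H$.

Chu *et al.* [14] use degree-preserving sampling to preserve a given quadratic form, or all effective resistances, beyond spectral accuracy. Reis and Rothvoss [15] construct sparsifiers by partial coloring, and Jambulapati *et al.* [16] add linear constraints to that method. Lau *et al.* [17], building on Pesenti and Vladu [18], implement it as a walk guided by a barrier function. The barrier, the walk and the use of degree constraints below are taken from this line of work. We also have to correct the bias that random sparsification causes in the inverse matrix, an effect studied for sketches in [19]. We know of no earlier sparsification result that controls the joint law of the signals in the regime of Problem 1.

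On the statistical side, Neykov *et al.* [20] give tests and lower bounds for graph properties in terms of edge strength. Carpentier and Verzelen [21] determine the limits of testing the sparsity of a Gaussian mean. Such lower bounds exhibit particular hard alternatives, whereas Problem 1 asks that all alternatives be hard. Our converse uses a Frobenius-norm statistic of the kind studied by Cai and Ma [22].

## 4. A RANDOMIZED SPARSIFIER

We move the edge weights in small random steps until many of them vanish. Suppose a step changes the whitened precision matrix from $I$ to $I\pm\tau B$. The first-order effect on the data averages to zero, and two second-order effects remain. One is a change in fourth cumulants, which is small if $B$ is spread over many directions. The other is an increase of $\tau^2\,\mathbb EB^2$ in the covariance.

The main new ingredient is a choice of steps for which $\mathbb EB^2$ is close to a whitened Laplacian. We can then cancel the second effect by adding light edges.

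**Lemma 1.** *Let $M$ be the Laplacian of a connected graph and let $d\ge24$. Let $J$ be a set of between $dp$ and $8dp$ vertex pairs, with weights $w_e>0$ satisfying $\sum_{e\in J}w_eb_eb_e^{\mathsf T}\preceq2M$. Put*
$$v_e=\sqrt{w_e}\,M^{-1/2}b_e,\qquad B(h)=\sum_{e\in J}h_ev_ev_e^{\mathsf T}.$$
*There are a subspace $S_0\subseteq\mathbb R^J$ of dimension at least $dp/4+3$ and a graph Laplacian $K\preceq(C/d)M$ with the following property. If $h_1,\dots,h_N$ is an orthonormal basis of a subspace of codimension at most $3$ in $S_0$, then the matrices $B_j=B(h_j)$ satisfy*
$$\Big(\sum_{j,l}\langle B_j,B_l\rangle^2\Big)^{1/2}\le \frac{C\sqrt p}{d^{3/2}},\tag{1}$$
$$\Big\|\sum_jB_j^2\Big\|\le \frac Cd,\tag{2}$$
$$\Big\|\sum_jB_j^2-M^{-1/2}KM^{-1/2}\Big\|_F\le \frac{C\sqrt p}{d^{3/2}}.\tag{3}$$

The proof, in Sec. 6.2, constructs $S_0$ and $K$ explicitly.

The procedure runs in rounds until at most $k$ edges remain. A round starts from a Laplacian $L=\sum_ew_eb_eb_e^{\mathsf T}$ with $m>k$ edges. Put $d=m/(8p)$, $\tau=p^{-9}$ and $a_e=\sqrt{w_e}L^{-1/2}b_e$, so that $\sum_ea_ea_e^{\mathsf T}=I$. For $y\in\mathbb R^m$, let $A(y)=\sum_ey_ea_ea_e^{\mathsf T}$ and
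$$\Phi(y)=\min_{u>\|A(y)\|}\Big\{u+\frac1m\operatorname{tr}(Y_++Y_-)\Big\},\qquad Y_\pm=(uI\mp A(y))^{-1}.$$
From now on $Y_\pm$ are evaluated at the minimizing $u$.

The state consists of a vector $y\in[-1,1]^m$ and a Laplacian $Z$, both initially zero. The current Laplacian is
$$M=\sum_e(1+y_e)w_eb_eb_e^{\mathsf T}+Z .$$
Call $e$ *alive* if $|y_e|\le1-\tau$. While at least $m/4$ edges are alive, perform the following steps.

1. Let $J$ be the set of alive edges with $a_e^{\mathsf T}(Y_+^2+Y_-^2)a_e\le16$ and $a_e^{\mathsf T}(Y_++Y_-)a_e\le8/\sqrt d$. Obtain $S_0$ and $K$ from Lemma 1.
2. Let $S$ consist of the $h\in S_0$ with $\langle h,y\rangle=0$, $\sum_eh_e=0$ and $\operatorname{tr}\big((Y_+^2-Y_-^2)A(h)\big)=0$.
3. Choose an orthonormal basis $h_1,\dots,h_N$ of $S$ that diagonalizes the quadratic form $\mathcal Q(h)=\sum_\pm\operatorname{tr}\big(Y_\pm A(h)Y_\pm A(h)Y_\pm\big)$.
4. Draw independent uniform signs $\varepsilon_j$ and put $h=N^{-1/2}\sum_j\varepsilon_jh_j$. Replace $y$ by $y+\tau h$ and $Z$ by $Z+\tau^2K/N$.

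To finish the round, set $y_e=-1$ wherever $y_e<-1+\tau$, and replace $Z$ by its sparsifier from [11] with $\eta=d/2$. The resulting $M$ is the output of the round.

The *subgraph variant* is the same procedure with $Z$ kept equal to zero. Neither variant depends on $n$ or $\sigma$. Both take polynomially many operations in exact real arithmetic, counting eigendecompositions and the scalar minimization as primitives.

## 5. THEORETICAL GUARANTEES

We assume only that $G$ is connected and has positive weights.

**Theorem 1.** *There are absolute constants $C_0,C$ such that the following holds for every connected $G$ and every $k\ge C_0p$. The output $H$ of the procedure in Sec. 4 is always connected, has at most $k$ edges, and is a $C\sqrt{p/k}$-approximation of $G$. For all $n\ge1$ and $\sigma\ge0$,*
$$\mathrm{TV}\big(P_G^n,\mathbb EP_H^n\big)\le C\,\frac{np^2}{k^{3/2}}.\tag{4}$$
*The subgraph variant returns a reweighted subgraph of $G$ with the same first three properties, and*
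$$\mathrm{TV}\big(P_G^n,\mathbb EP_H^n\big)\le C\,\frac{n^{1/2}p^{3/2}}{k}.\tag{5}$$

Both thresholds are optimal up to constants.

**Theorem 2.** *For each $\alpha\in(0,\frac12)$ there are $c>0$ and $p_0$ such that the following hold whenever $p\ge p_0$, $1\le n\le p$ and $\sigma\ge0$.*

*(a) There are a connected graph $G$ and an event $\mathcal A$ such that $P_G^n(\mathcal A)\ge1-\alpha$, while $P_H^n(\mathcal A)\le\alpha$ for every connected $H$ with at most $c\,p^{4/3}n^{2/3}$ edges.*

*(b) There are a connected graph $G$ and an event $\mathcal A$ such that $P_G^n(\mathcal A)\ge1-\alpha$, while $P_H^n(\mathcal A)\le\alpha$ for every reweighted subgraph $H$ that is a $\frac1{10}$-approximation of $G$ and has at most $c\,p^{3/2}n^{1/2}$ edges.*

In each case, every mixture over the stated graphs $H$ is at distance at least $1-2\alpha$ from $P_G^n$. Table 1 summarizes the two theorems.

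| Allowed graphs $H$ | Edges needed for the worst $G$ |
|---|---|
| Any connected graph | $\Theta(p^{4/3}n^{2/3})$ |
| $\frac1{10}$-approximations of $G$ | $\Theta(p^{4/3}n^{2/3})$ |
| $\frac1{10}$-approximations that are reweighted subgraphs | $\Theta(p^{3/2}n^{1/2})$ |

**Table 1.** Solution of Problem 1 for $n\le p$ and a fixed total variation tolerance in $(0,1)$.

**Corollary 1.** *Let $k\ge C_0p$. If a test rejects with probability at most $\alpha$ under every connected graph with at most $k$ edges, then it rejects with probability at most $\alpha+Cnp^2/k^{3/2}$ under every connected graph.*

This follows by averaging the rejection probability over $H$ and applying (4). For example, suppose $G$ has $m\gg p^{4/3}n^{2/3}$ edges, and an estimator reports at least $m/2$ edges on $G$ with probability tending to one. Then it does the same on some graph with $o(m)$ edges. The ambiguity predicted in [5] thus occurs at every sufficiently dense graph.

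**Corollary 2.** *Let $\Theta$ be a $p\times p$ positive definite matrix with non-positive off-diagonal entries, and let $k\ge C_0(p+1)$. There is a random matrix $\Theta'$ of the same kind, with at most $k$ non-zero entries above the diagonal, such that*
$$\mathrm{TV}\big(\mathcal N(0,\Theta^{-1})^{\otimes n},\ \mathbb E\,\mathcal N(0,\Theta'^{-1})^{\otimes n}\big)\le Cnp^2/k^{3/2}.$$

Indeed, $g=\Theta^{-1}\mathbf 1$ has positive entries, and $\operatorname{diag}(g)\Theta\operatorname{diag}(g)$ has positive row sums. This matrix is therefore the Laplacian of a connected graph on $p+1$ vertices with its last row and column removed. For a noiseless signal $x$ on that graph, the vector $\big(g_i(x_i-x_{p+1})\big)_{i\le p}$ has precision $\Theta$. Apply Theorem 1 to the graph, and then apply the same linear map.

## 6. PROOFS

### 6.1. Gaussian calculations

Let $\xi_1,\dots,\xi_n\in\mathbb R^r$, and write $\mathbb E_\Delta$ for expectation when they are i.i.d. $\mathcal N(0,I+\Delta)$. Put $\Xi=\sum_i\xi_i\xi_i^{\mathsf T}$. For symmetric $B$ define
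$$\psi_2(B)=\tfrac12\operatorname{tr}\big(B(\Xi-nI)\big),\qquad \psi_4(B)=\tfrac12\psi_2(B)^2-\psi_2(B^2)-\tfrac n4\operatorname{tr}B^2 .$$
As functions of $B$, these are linear and homogeneous quadratic, respectively. The likelihood ratio of precision $I+\Omega$ against precision $I$ is
$$\ell_\Omega=\det(I+\Omega)^{n/2}\exp\big(-\tfrac12\operatorname{tr}\Omega\Xi\big).$$

**Lemma 2.** *For symmetric $B$ and $B_j$,*
$$\mathbb E_\Delta\psi_2(B)=\tfrac n2\langle B,\Delta\rangle,\qquad \mathbb E_\Delta\psi_4(B)=\tfrac{n^2}8\langle B,\Delta\rangle^2+\tfrac n4\operatorname{tr}(B\Delta B\Delta),\tag{6}$$
$$\mathbb E_0\psi_2(B)^2=\tfrac n2\|B\|_F^2,\qquad \mathbb E_0\Big(\sum_j\psi_4(B_j)\Big)^2\le n^2\sum_{j,l}\langle B_j,B_l\rangle^2 .\tag{7}$$
*If $\|\Omega\|\le\frac12$, then*
$$\mathbb E_0|\ell_\Omega-1|\le\sqrt n\,\|\Omega\|_F,\tag{8}$$
$$\mathbb E_0\big|\ell_\Omega-1+\psi_2(\Omega)-\psi_2(\Omega^2)-\psi_4(\Omega)\big|\le C(nr\|\Omega\|)^3 .\tag{9}$$

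*Proof.* Under covariance $\Sigma=I+\Delta$, the variable $\psi_2(B)$ has mean $\frac n2\langle B,\Delta\rangle$ and variance $\frac n2\operatorname{tr}(B\Sigma B\Sigma)$. This gives (6) and the first part of (7). Inequality (8) is Pinsker's inequality, since the divergence is $\frac n2(\operatorname{tr}\Omega-\log\det(I+\Omega))\le\frac n2\|\Omega\|_F^2$.

For (9), let $f(t)=\log\ell_{t\Omega}$. Then $f'(0)=-\psi_2(\Omega)$ and $f''(0)=-\frac n2\operatorname{tr}\Omega^2$. So the expression in (9) is the remainder after the second-order Taylor polynomial of $e^f$. On $[0,1]$ we have
$$|f'|\le\|\Omega\|(nr+\operatorname{tr}\Xi),\qquad |f''|\le Cnr\|\Omega\|^2,\qquad |f'''|\le Cnr\|\Omega\|^3 .$$
Also $\mathbb E_0[\ell_{t\Omega}(\operatorname{tr}\Xi)^3]\le C(nr)^3$, because the tilted covariance is at most $2I$. Substituting these bounds in $(e^f)'''=e^f(f'^3+3f'f''+f''')$ proves (9).

The same expansion shows that the likelihood ratio for *covariance* $I+tB_l$ is $1+t\psi_2(B_l)+t^2\psi_4(B_l)+O(t^3)$. Comparing coefficients of $t^2$ in (6) gives
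$$\mathbb E_0\psi_4(B_j)\psi_4(B_l)=\tfrac{n^2}8\langle B_j,B_l\rangle^2+\tfrac n4\operatorname{tr}(B_jB_lB_jB_l).$$
The four-index tensor $\sum_jB_j\otimes B_j$ has squared norm $\sum_{j,l}\langle B_j,B_l\rangle^2$. The sum $\sum_{j,l}\operatorname{tr}(B_jB_lB_jB_l)$ is the inner product of this tensor with a copy whose indices are cyclically shifted. Cauchy–Schwarz completes the proof of (7). ∎

### 6.2. Proof of Lemma 1

**Step 1: a weight scale at each vertex.** Split each vertex into copies, sharing out its edges in $J$ so that no copy receives more than $\lceil8d\rceil$. This takes at most $p+2|J|/(8d)\le3p$ copies, and $J$ becomes a simple graph on them. Let $\pi(s)\in V$ be the vertex of which $s$ is a copy.

Put $\nu=\lfloor d/12\rfloor$. Let $\theta_s$ be the largest $\omega$ such that $s$ lies in a subgraph with minimum degree at least $\nu$ and all weights at least $\omega$. Set $\theta_s=0$ if there is no such subgraph, and let $V'=\{s:\theta_s>0\}$. For each $s\in V'$ we can choose a set $\partial s$ of exactly $\nu$ neighbors such that
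$$w_{st}\ge\theta_s\quad\text{and}\quad\theta_t\ge\theta_s\qquad(t\in\partial s).\tag{10}$$

Call an edge $st$ *light* if $w_{st}\le\min(\theta_s,\theta_t)$. At most $dp/4$ edges are not light. To see this, run through the weights $\omega$ in increasing order. At stage $\omega$, delete the edges of weight below $\omega$, and then repeatedly delete vertices of degree below $\nu$. An edge $e$ that survives stage $w_e$ is light. Every other edge was deleted together with a vertex, and there are at most $3p\nu\le dp/4$ of those.

**Step 2: there are few low frequencies.** In $\mathbb R^{V'}$ put $f_s=\mathbf 1_s/\sqrt{\nu\theta_s}$. For the edges $e=st$ inside $V'$, put $g_e=\sqrt{w_e}(f_s-f_t)$, oriented as $b_e$ is, and let $\Lambda=\sum_eg_eg_e^{\mathsf T}$. Define a linear map $U$ by $Uf_s=M^{-1/2}\mathbf 1_{\pi(s)}$. Then $Ug_e=v_e$ and $U\Lambda U^{\mathsf T}\preceq2I$.

By (10) and Jensen's inequality,
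$$2\Lambda\succeq\sum_s\theta_s\sum_{t\in\partial s}(f_s-f_t)(f_s-f_t)^{\mathsf T}\succeq(I-R)^{\mathsf T}(I-R),\tag{11}$$
where $R_{st}=\nu^{-1}\sqrt{\theta_s/\theta_t}$ for $t\in\partial s$ and $R_{st}=0$ otherwise. By (10) again, $\|R\|_F^2\le3p/\nu$.

A unit eigenvector $z$ of $\Lambda$ with eigenvalue below $\frac18$ has $\|(I-R)z\|<\frac12$, and hence $\|Rz\|>\frac12$. So if $P$ is the spectral projection of $\Lambda$ for $[\frac18,\infty)$, then
$$\operatorname{rank}(I-P)\le12p/\nu .\tag{12}$$
Put $U_1=UP$. Since $P\preceq8\Lambda$, we have $\|U_1\|\le4$.

Write $v_e=v'_e+v''_e$, where $v'_e=U_1g_e$ and $v''_e=U(I-P)g_e$. As $P$ commutes with $\Lambda$,
$$\sum_ev'_ev_e'^{\mathsf T}+\sum_ev''_ev_e''^{\mathsf T}=U\Lambda U^{\mathsf T}\preceq2I.\tag{13}$$
With (12), this gives $\sum_e\|v''_e\|^2\le24p/\nu$. Let $J'$ be the set of light edges with $\|v''_e\|^2\le96/(\nu d)$. By Markov's inequality, $|J'|\ge dp/2$. Light edges have $\|g_e\|^2\le2/\nu$, so
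$$\|v_e\|^2,\ \|v'_e\|^2\le C/d,\qquad\|v''_e\|^2\le C/d^2\qquad(e\in J').\tag{14}$$
From here on, sums over $e$ run over $J'$.

**Step 3: the subspace and (1).** Let
$$S_0=\Big\{h\in\mathbb R^{J'}:\ \sum_{e\ni s}w_eh_e=0\ \text{ for all }s\in V'\Big\}.$$
Its dimension is at least $dp/2-3p\ge dp/4+3$. For $e=st\in J'$, the off-diagonal part of $g_eg_e^{\mathsf T}$ is
$$O_e=-o_e(\mathbf 1_s\mathbf 1_t^{\mathsf T}+\mathbf 1_t\mathbf 1_s^{\mathsf T}),\qquad o_e=\frac{w_e}{\nu\sqrt{\theta_s\theta_t}}\le\frac1\nu .$$
For $h\in\mathbb R^{J'}$ define the symmetric matrices
$$B'(h)=U_1\Big(\sum_eh_eO_e\Big)U_1^{\mathsf T},$$
$$B''(h)=\sum_eh_e\big(v_ev_e^{\mathsf T}-v'_ev_e'^{\mathsf T}\big)=\sum_eh_e\big(v_ev_e''^{\mathsf T}+v''_ev_e'^{\mathsf T}\big).$$
For $h\in S_0$ the diagonal of $\sum_eh_eg_eg_e^{\mathsf T}$ vanishes, so $B(h)=B'(h)+B''(h)$.

The $O_e$ have disjoint supports, so $\|B'(h)\|_F\le C\|h\|/d$ for all $h\in\mathbb R^{J'}$. The matrix with columns $v_e$ has norm at most $\sqrt2$, so
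$$\Big\|\sum_eh_ev_ev_e''^{\mathsf T}\Big\|_F^2\le2\sum_eh_e^2\|v''_e\|^2\le C\|h\|^2/d^2 .$$
By (13), the same bound holds for the other term of $B''$. Thus $\|B(h)\|_F\le C\|h\|/d$ on $S_0$. The Gram matrix of $B_1,\dots,B_N$ therefore has norm at most $C/d^2$ and order at most $8dp$. This proves (1).

**Step 4: proof of (2).** Extend $h_1,\dots,h_N$ to an orthonormal basis of $\mathbb R^{J'}$. This adds at most $3p+3$ vectors. For any linear map $E$ from $\mathbb R^{J'}$ to symmetric matrices,
$$\sum_{j\le N}E(h_j)^2+\sum_{j>N}E(h_j)^2=\sum_eE(\mathbf 1_e)^2 .\tag{15}$$
Taking $E=B$ gives $\sum_{j\le N}B_j^2\preceq\sum_e\|v_e\|^2v_ev_e^{\mathsf T}\preceq(C/d)I$.

**Step 5: reduction to a diagonal matrix.** Write $\approx$ for equality up to Frobenius error $C\sqrt p/d^{3/2}$. Put $B'_j=B'(h_j)$, $B''_j=B''(h_j)$ and $\Gamma=U_1^{\mathsf T}U_1\preceq16I$, and let
$$\mathcal S=\sum_eB'(\mathbf 1_e)^2=U_1\Big(\sum_eO_e\Gamma O_e\Big)U_1^{\mathsf T}.$$
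The matrix $\sum_eO_e^2$ is diagonal with entries at most $\lceil8d\rceil/\nu^2$. Hence $\|\mathcal S\|\le C/d$.

First, $B_j^2-B_j'^2=B_jB''_j+B''_jB'_j$. By (14) and the trace of (15),
$$\sum_{j\le N}\|B''_j\|_F^2\le\frac Cd\sum_e\|v''_e\|^2\le\frac{Cp}{d^2}.$$
For symmetric matrices, multiplying a block row by a block column gives
$$\Big\|\sum_jE_jF_j\Big\|_F^2\le\Big\|\sum_jE_j^2\Big\|\sum_j\|F_j\|_F^2 .$$
Using (2) and $\sum_{j\le N}B_j'^2\preceq\mathcal S$, we obtain $\sum_{j\le N}B_j^2\approx\sum_{j\le N}B_j'^2$.

Second, $\mathcal S-\sum_{j\le N}B_j'^2=\sum_{j>N}B_j'^2$ is positive semidefinite. Its norm is at most $C/d$, and by Step 3 its trace is at most $(3p+3)C/d^2$. Its squared Frobenius norm is at most the product of these two bounds. So $\sum_{j\le N}B_j'^2\approx\mathcal S$.

Third, for $e=st$,
$$O_e\Gamma O_e=o_e^2\big[\Gamma_{tt}\mathbf 1_s\mathbf 1_s^{\mathsf T}+\Gamma_{ss}\mathbf 1_t\mathbf 1_t^{\mathsf T}+\Gamma_{st}(\mathbf 1_s\mathbf 1_t^{\mathsf T}+\mathbf 1_t\mathbf 1_s^{\mathsf T})\big].$$
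The sum over $e$ has at most $16dp$ non-zero off-diagonal entries, each of size at most $C/d^2$. Its diagonal entries $\gamma_s$ lie in $[0,C/d]$. Altogether,
$$\sum_{j\le N}B_j^2\approx U_1\operatorname{diag}(\gamma)U_1^{\mathsf T}.\tag{16}$$

**Step 6: the correcting Laplacian.** We use the classical star–mesh transform. Put $c_{st}=\gamma_s\theta_s$ for $t\in\partial s$, and $c_{st}=0$ otherwise. For each $t$ with $c_t=\sum_sc_{st}>0$, let $\bar f_t=\sum_sc_{st}f_s/c_t$. Summing over those $t$, define
$$\widetilde K=\sum_t\sum_sc_{st}(f_s-\bar f_t)(f_s-\bar f_t)^{\mathsf T}=\sum_t\sum_{s<s'}\frac{c_{st}c_{s't}}{c_t}(f_s-f_{s'})(f_s-f_{s'})^{\mathsf T}.$$
Replacing $f_s$ by $\mathbf 1_{\pi(s)}$ in the last expression defines a graph Laplacian $K$ on $V$, and $U\widetilde KU^{\mathsf T}=M^{-1/2}KM^{-1/2}$.

Replacing the mean $\bar f_t$ by $f_t$ can only increase the first expression in the semidefinite order. So (11) gives $\widetilde K\preceq(C/d)\Lambda$, and hence $K\preceq(C/d)M$.

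Expanding the first expression gives $\widetilde K=\operatorname{diag}(\gamma)-F$, where $F=\sum_tc_t\bar f_t\bar f_t^{\mathsf T}$. Here $0\preceq F\preceq\operatorname{diag}(\gamma)$, and
$$\operatorname{tr}F=\sum_t\sum_s\frac{c_{st}}{c_t}\cdot\frac{\gamma_s}{\nu}\le\frac{Cp}{d^2}.$$
Thus $\|F\|_F^2\le Cp/d^3$, so $U_1\operatorname{diag}(\gamma)U_1^{\mathsf T}\approx U_1\widetilde KU_1^{\mathsf T}$.

Finally, $U_1\widetilde KU_1^{\mathsf T}$ and $U\widetilde KU^{\mathsf T}$ both have norm at most $C/d$, by (13). Their difference has rank at most $24p/\nu$, by (12). So $U_1\widetilde KU_1^{\mathsf T}\approx U\widetilde KU^{\mathsf T}$. With (16), this proves (3). ∎

### 6.3. Proof of Theorem 1

Adding independent noise cannot increase total variation, so we may take $\sigma=0$. If $G$ has at most $k$ edges there is nothing to prove. Otherwise $k<p^2$, and (4) and (5) are trivial for $n>p$. So assume $n\le p$. By choosing $C_0$, we may also assume that $d$ exceeds a large absolute constant in every round.

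**The walk is well defined.** We show by induction that, after $i$ steps of a round, $y\in[-1,1]^m$ and
$$\|y\|^2=i\tau^2,\qquad\sum_ey_e=0,\qquad\Phi(y)\le\frac{1+Ci\tau^2/m}{\sqrt d},\qquad Z\preceq\frac{Ci\tau^2}{md}L.\tag{17}$$
These hold initially, since $\Phi(0)=2\sqrt{2(p-1)/m}\le d^{-1/2}$. They imply $i\le m/\tau^2$. Since $\|A(y)\|\le\Phi(y)$, they also imply $\frac12L\preceq M\preceq2L$.

Optimality of $u$ gives $\operatorname{tr}(Y_+^2+Y_-^2)=m$. By Cauchy–Schwarz, $\operatorname{tr}(Y_++Y_-)\le\sqrt{2pm}=m/(2\sqrt d)$. So each of the two conditions defining $J$ excludes at most $m/16$ edges, and $dp\le|J|\le8dp$. Lemma 1 therefore applies, and $N\ge m/32$.

The direction $h$ is a unit vector supported on alive edges, orthogonal to $y$ and to the all-ones vector. This keeps $y$ in the cube and preserves the first two claims of (17). The claim about $Z$ follows from $K\preceq(C/d)M$.

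For the barrier, keep $u$ fixed. The matrices $E_\pm=\pm\tau Y_\pm^{1/2}A(h)Y_\pm^{1/2}$ have norm at most $\tau\sqrt m\le\frac12$. So $u$ remains feasible, and $(I-E_\pm)^{-1}\preceq I+E_\pm+2E_\pm^2$. The linear terms cancel by the definition of $S$, which leaves
$$\Phi(y+\tau h)\le\Phi(y)+2\tau^2\mathcal Q(h)/m .$$
The form $\mathcal Q$ is positive semidefinite and is diagonal in the basis $(h_j)$. For every choice of signs,
$$\mathcal Q(h)=\frac1N\sum_j\mathcal Q(h_j)\le\frac1N\sum_{e\in J}\sum_\pm(a_e^{\mathsf T}Y_\pm a_e)(a_e^{\mathsf T}Y_\pm^2a_e)\le\frac C{\sqrt d}.$$
This completes the induction.

**The output of a round.** When the walk stops, $\sum_ey_e=0$ implies that at most $m/(2-\tau)$ coordinates exceed $1-\tau$. Fewer than $m/4$ are alive, so at least $m/5$ edges are deleted. The sparsified $Z$ has at most $m/16$ edges. Hence the output $L'$ has at most $0.9m$ edges.

The final operations change $M$ very little:
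$$\|M^{-1/2}(L'-M)M^{-1/2}\|\le C\big(\tau+d^{-1/2}\cdot d^{-1}\big)\le Cd^{-3/2}.\tag{18}$$
By (17) and (18), $L'$ is a $C/\sqrt d$-approximation of $L$.

**The effect of one step on the data.** Condition on the current state, and whiten the signals by $M^{1/2}$. The new precision matrix is $I+\Omega$, where
$$\Omega=\tau B(h)+\tau^2\bar K/N,\qquad\bar K=M^{-1/2}KM^{-1/2},\qquad\|\Omega\|\le2\tau.$$
Average (9) over the signs. Terms odd in $h$ vanish, and the terms quadratic in $\bar K$ have $L^1$ norm at most $C(np)^2\tau^4$. So the averaged likelihood ratio is
$$1+\frac{\tau^2}N\Big[\sum_j\psi_4(B_j)+\psi_2\Big(\sum_jB_j^2-\bar K\Big)\Big]$$
up to an $L^1$ error of $Cp^6\tau^3$. By (7), (1) and (3), the bracket has $L^2$ norm at most $Cn\sqrt p/d^{3/2}$.

**Summing the errors.** Let $M_i$ be the Laplacian after $i$ steps, held constant once the walk stops. By the triangle inequality and convexity,
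$$\mathrm{TV}\big(P^n_{M_0},\mathbb EP^n_{M_{\rm end}}\big)\le\sum_i\mathbb E\,\mathrm{TV}\big(P^n_{M_i},\ \mathbb E[P^n_{M_{i+1}}\mid\text{first $i$ steps}]\big).$$
There are at most $m/\tau^2$ steps, and $N\ge m/32$. So the sum is at most $Cn\sqrt p/d^{3/2}+Cp^8\tau$. The second term is absorbed by the first, since $d\le p$. By (8) and (18), the final operations cost at most $C\sqrt{np}/d^{3/2}$. A round that starts with $m$ edges therefore costs at most $Cnp^2/m^{3/2}$.

On every run, the edge counts at the starts of the rounds exceed $k$, and each is at most $0.9$ times the previous one. The same telescoping argument over rounds gives a geometric sum, which proves (4). The spectral errors $C\sqrt{p/m}$ also sum geometrically, so $H$ is a $C\sqrt{p/k}$-approximation. In particular, $H$ is connected.

In the subgraph variant, $\bar K$ is absent and we use (2) in place of (3). Each round then costs an additional $C\sqrt{np}/d$. With $\delta=n^{1/2}p^{3/2}/k$, the total is at most $C(\delta+\delta^2\sqrt k/p)$. Since $k<p^2$, this proves (5) for $\delta\le1$, and (5) is trivial otherwise. ∎

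### 6.4. Proof of Theorem 2

The Carbery–Wright inequality [23] states that a non-zero polynomial $T$ of degree at most four in a Gaussian vector satisfies $\mathbb P(|T|\le\lambda)\le C\big(\lambda/\sqrt{\mathbb ET^2}\big)^{1/4}$. In particular,
$$\mathbb P(|T|\le\lambda)\le C\big(\lambda/|\mathbb ET|\big)^{1/4}.\tag{19}$$
Rescaling the signals rescales $\sigma$ and all edge weights, so we may take $\sigma$ as small as we wish. Throughout, $c$ is small depending on $\alpha$, and $p$ is large depending on $c$.

**Part (a).** Assume $\sigma\le1$. Put $k=cp^{4/3}n^{2/3}$ and $D=\lceil32k/p\rceil$, so that $4\le D\le p/2$. Partition $V$ into $q=\lfloor p/D\rfloor\ge p/(2D)$ blocks of size $D$, with the remaining vertices as singleton parts. Let $\Pi_t$ be the projection onto vectors that are supported on block $t$ and sum to zero. Write $\Pi_t=Q_tQ_t^{\mathsf T}$, where $Q_t$ has orthonormal columns. For a small $\varepsilon>0$, define $G$ by
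$$L_G=(1-\varepsilon)\sum_t\Pi_t+\varepsilon\Pi .$$
Thus $G$ consists of weakly joined cliques.

Map each signal $x$ to $\xi=(Q_t^{\mathsf T}x)_{t\le q}/\sqrt{1+\sigma^2}$. Under $G$ this vector is standard Gaussian. Under $H$ its covariance is $I+\Delta$, where $\Delta$ has diagonal blocks
$$\Delta_t=\frac{Q_t^{\mathsf T}L_H^+Q_t-I}{1+\sigma^2}.$$
Let $T=\sum_j\psi_4(B_j)$, where the $B_j$ run over an orthonormal basis of the symmetric matrices on each block. Within block $t$, we have $\sum_j\operatorname{tr}(B_j\Delta B_j\Delta)=\frac12\big((\operatorname{tr}\Delta_t)^2+\|\Delta_t\|_F^2\big)\ge0$. So Lemma 2 gives
$$\mathbb E_GT^2\le n^2qD^2,\qquad\mathbb E_HT\ge\frac{n^2}8\sum_t\|\Delta_t\|_F^2 .\tag{20}$$

Let $\mathcal A$ be the event that $|T|\le\lambda:=nD\sqrt{2q/\alpha}$ and that
$$\big(x^{(1)}_i-x^{(1)}_j\big)^2\ge(p^2+2)/\alpha\quad\text{for all $i,j$ in different parts.}$$
Under $G$, the variances of these differences tend to infinity as $\varepsilon\to0$. For small $\varepsilon$, (20) and Markov's inequality therefore give $P_G^n(\mathcal A)\ge1-\alpha$.

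Now let $H$ have at most $k$ edges. If an edge $ij$ between different parts has weight above $p^{-2}$, then $\operatorname{Var}(x_i-x_j)\le p^2+2$, and so $P_H^n(\mathcal A)\le\alpha$. Assume there is no such edge.

At most $8k/D^2\le q/2$ blocks contain more than $D^2/8$ edges. Consider any other block $t$, and let $L_t$ be the Laplacian of the edges inside it. At least $D^2/2$ entries of $L_t-\Pi_t$ equal $1/D$, so
$$\|Q_t^{\mathsf T}L_tQ_t-I\|_F=\|L_t-\Pi_t\|_F\ge1/\sqrt2 .$$
The matrix $\Theta_t=(Q_t^{\mathsf T}L_H^+Q_t)^{-1}$ satisfies $z^{\mathsf T}\Theta_tz=\min\{x^{\mathsf T}L_Hx:Q_t^{\mathsf T}x=z\}$. Using $L_H\succeq L_t$ for a lower bound and $x=Q_tz$ for an upper bound, we get
$$0\preceq\Theta_t-Q_t^{\mathsf T}L_tQ_t\preceq I/p .$$
Hence $\|\Theta_t-I\|_F\ge\frac12$, and
$$\|\Theta_t^{-1}-I\|_F\ge\frac{\|\Theta_t-I\|_F}{1+\|\Theta_t-I\|_F}\ge\frac13 .$$
So $\|\Delta_t\|_F\ge\frac16$ for at least $q/2$ blocks, and (20) gives $\mathbb E_HT\ge n^2q/576$. Therefore
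$$\frac{\lambda}{\mathbb E_HT}\le\frac{CD^{3/2}}{n\sqrt{\alpha p}}\le\frac{Cc^{3/2}}{\sqrt\alpha}.$$
For small $c$, (19) gives $P_H^n(\mathcal A)\le\alpha$.

**Part (b).** Let $G$ be complete bipartite with sides $V_1,V_2$ of sizes $q=\lfloor p/3\rfloor$ and $\beta q=p-q$, and with all weights $1/q$. Then $2\le\beta\le3$. The weighted degrees $D_i^0$ equal $\beta$ on $V_1$ and $1$ on $V_2$, and the non-zero eigenvalues of $L_G$ lie in $[1,4]$.

Our event will depend only on the centered signals. By (8), the effect of noise on their law tends to zero with $\sigma$, uniformly over $\frac1{10}$-approximations of $G$. After halving $\alpha$, we may therefore take $\sigma=0$.

Let $H$ be as in the statement, with at most $k=cp^{3/2}n^{1/2}$ edges. Write $L_H=\mathsf D-W$ with $\mathsf D=\operatorname{diag}(D_i)$, and put
$$\delta_i=\frac{(L_H^+)_{ii}}{(L_G^+)_{ii}}-1 .$$
Both $D_i/D_i^0$ and $1/(1+\delta_i)$ lie in $[0.9,1.1]$. We will show that the $\delta_i$ cannot all be negligible.

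Since $H$ is bipartite, the non-zero eigenvalues of $\mathcal W=\mathsf D^{-1/2}W\mathsf D^{-1/2}$ come in pairs $\pm\mu_l$. Here $\mu_1=1$, and the spectral bounds on $L_H$ and $\mathsf D$ give $\mu_l\le1-0.9/3.3$ for $l\ge2$. Let $\mathcal W_0$ be $\mathcal W$ with the eigenvalues $\pm1$ replaced by zero. It still has bipartite block form. We have
$$L_H^+=\Pi\,\mathsf D^{-1/2}(I-\mathcal W)^+\mathsf D^{-1/2}\,\Pi .$$
This differs from $\mathsf D^{-1/2}(I-\mathcal W_0)^{-1}\mathsf D^{-1/2}$ by a matrix of rank at most four and bounded norm, whose diagonal has bounded $\ell_1$ norm. Odd powers of $\mathcal W_0$ have zero diagonal. Consequently
$$\sum_i\big|D_i(L_H^+)_{ii}-1-r_i\big|\le C,\qquad r_i=\sum_{j\ge1}(\mathcal W_0^{2j})_{ii}\ge0 .$$
The same bound holds for $G$, where $r_i=0$. Combining the two,
$$\sum_i\Big|D_i-D_i^0\,\frac{1+r_i}{1+\delta_i}\Big|\le C.\tag{21}$$

By the block form, the sum of the $r_i$ is the same on both sides. Call it $\rho$. The weights of $H$ sum to at least $p/2$, so Cauchy–Schwarz gives
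$$\rho=\sum_{l\ge2}\frac{\mu_l^2}{1-\mu_l^2}\ge\tfrac12\|\mathcal W\|_F^2-1\ge\frac{p^2}{Ck}-1.\tag{22}$$

The two sides also have the same total degree. Put $\chi_i=\beta$ on $V_1$ and $\chi_i=-1$ on $V_2$, so that $\sum_i\chi_i=0$. Then (21) gives $\big|\sum_i\chi_i(1+r_i)/(1+\delta_i)\big|\le C$. It follows that
$$0.7\rho\le\sum_i\frac{\chi_ir_i}{1+\delta_i}\le C-\sum_i\frac{\chi_i}{1+\delta_i}\le C+\sum_i\chi_i\delta_i+C\sum_i\delta_i^2 .$$
Since $p^2/k=c^{-1}\sqrt{p/n}\ge c^{-1}$, for small $c$ this and (22) imply
$$\max\Big\{\Big|\sum_i\chi_i\delta_i\Big|,\ \sum_i\delta_i^2\Big\}\ge\frac1{Cc}\sqrt{\frac pn}.\tag{23}$$

Whiten the signals by $L_G^{1/2}$, and let $I+\Delta$ be their covariance under $H$. Let $B_i$ be the orthogonal projection onto the line through $L_G^{-1/2}\mathbf 1_i$, so that $\langle B_i,\Delta\rangle=\delta_i$. Put
$$T_1=\frac{\psi_2\big(\sum_i\chi_iB_i\big)}{\sqrt{np}},\qquad T_2=\frac{\sum_i\psi_4(B_i)}{n\sqrt p}.$$
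We have $\sum_iB_i\preceq CI$ and $0\le\langle B_i,B_j\rangle\le1$. So both $\|\sum_i\chi_iB_i\|_F^2$ and $\sum_{i,j}\langle B_i,B_j\rangle^2$ are at most $Cp$. By (7), $T_1$ and $T_2$ have bounded second moments under $G$. Hence the event
$$\mathcal A=\big\{\max(|T_1|,|T_2|)\le C/\sqrt\alpha\big\}$$
has $P_G^n(\mathcal A)\ge1-\alpha$. By (6) and (23), one of $|\mathbb E_HT_1|$ and $|\mathbb E_HT_2|$ is at least $1/(Cc)$. For small $c$, (19) gives $P_H^n(\mathcal A)\le\alpha$. ∎

## 7. DISCUSSION

We have determined, up to constants, how far an arbitrary connected graph can be sparsified before $n\le p$ smooth Gaussian signals expose the change. The ambiguity between dense and sparse graphs suggested in [5] is present at every graph with many more than $p^{4/3}n^{2/3}$ edges. An assumed bound on the number of edges that lies well above this level cannot be refuted by the data, whatever the true graph is. A bound well below it can be refuted for some graphs.

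The gap between the two thresholds has a concrete cause. In a bipartite graph the two sides must have equal total degree. When the sides differ in size, reweighting alone then cannot remove the extra variance that sparsification creates. Light edges outside the original graph remove this obstruction.

The lower bounds concern worst-case graphs, and they do not say that edges can be recovered below the threshold. Particular graphs may admit much smaller undetectable sparsifiers, and we do not know the right size for a given graph. The procedure was designed for its proof and is far too slow for practical use. A nearly linear-time sampler, and a corresponding theory for other models of smoothness such as heat diffusion, remain open.

## 8. REFERENCES

[1] D. Shuman, S.K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Processing Magazine*, vol. 30, no. 3, 2013.

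[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Processing*, vol. 64, no. 23, 2016.

[3] V. Kalofolias, "How to learn a graph from smooth signals," in *Proc. AISTATS*, 2016.

[4] H.E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Selected Topics in Signal Processing*, vol. 11, no. 6, 2017.

[5] M.G. Rabbat, "Inferring sparse graphs from smooth signals with theoretical guarantees," in *Proc. ICASSP*, 2017.

[6] J. Ying, J.V. de M. Cardoso, and D.P. Palomar, "Minimax estimation of Laplacian constrained precision matrices," in *Proc. AISTATS*, 2021.

[7] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

[8] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," in *Proc. AISTATS*, 2022.

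[9] J.A. Soloff, A. Guntuboyina, and M.I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[10] D.A. Spielman and S.-H. Teng, "Spectral sparsification of graphs," *SIAM J. Computing*, vol. 40, no. 4, 2011.

[11] J. Batson, D.A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Computing*, vol. 41, no. 6, 2012.

[12] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154, 2026.

[13] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models," arXiv:2606.16681, 2026.

[14] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, "Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions," in *Proc. FOCS*, 2018.

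[15] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020.

[16] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," in *Proc. SODA*, 2024.

[17] L.C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," arXiv:2408.06146, 2024.

[18] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," in *Proc. SODA*, 2023.

[19] M. Dereziński, Z. Liao, E. Dobriban, and M.W. Mahoney, "Sparse sketches with small inversion bias," in *Proc. COLT*, 2021.

[20] M. Neykov, J. Lu, and H. Liu, "Combinatorial inference for graphical models," *Annals of Statistics*, vol. 47, no. 2, 2019.

[21] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *Annals of Statistics*, vol. 47, no. 1, 2019.

[22] T.T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, no. 5B, 2013.

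[23] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, vol. 8, no. 3, 2001.
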